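# GENERIC OPTIMALITY CONDITIONS IN ONE- AND TWO-PARAMETER CLASSES OF NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Inequality-constrained programs in $R^n$ are perturbed in their linear costs and right-hand sides. One explicit two-parameter $C^1$ family of perturbations is shown to serve for every program whose data have locally Hölder continuous second derivatives: for almost all parameter values, all local minimizers satisfy the strong second-order conditions. One parameter is enough if the constraints are also of class $C^n$. For $n\ge3$, no Lipschitz one-parameter family serves for all data of class $C^{n-1}$.

**1. The motivation behind small classes of problems.** Convergence proofs and sensitivity theorems in nonlinear programming commonly assume that the active constraint gradients are independent, that their multipliers are positive, and that the Hessian of the Lagrangian is positive definite on the tangent space. These *strong second-order conditions* can seldom be checked beforehand. They are usually defended by embedding the problem in a class in which they almost always hold. The smaller the class, the more such a statement says, since a null subset of a large class may contain every problem that one cares about.

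The basic result is due to Spingarn and Rockafellar [14]. For $n,m\ge1$ and $w=(v,u)\in R^n\times R^m$, consider the problem

$$\text{minimize } f(x)-v\cdot x \ \text{ subject to }\ g_i(x)\le u_i,\quad i=1,\dots,m. \tag{$Q(v,u)$}$$

As in [14], the problem is called *troublesome* if one of its local minimizers violates the strong second-order conditions. The main result of [14] is that, for $f$ of class $C^2$ and $g_i$ of class $C^n$, the troublesome values of $w$ form a null set in $R^{n+m}$. That paper also proposes the study of which parameterized classes support such a conclusion.

Spingarn [13] treated more structured families, and Fujiwara [6] developed the differential topology of the subject. Ichiki [8] bounded the Hausdorff dimension of exceptional linear perturbations in transversality theorems. Drusvyatskiy, Ioffe and Lewis [5] obtained a counterpart of the result of [14] for nonsmooth semialgebraic problems, again with $n+m$ parameters. The work closest in aim to ours is that of Bolte, Hochart and Pauwels [3], who stress the importance of finding the smallest families in which genericity holds. For definable constraints, they show that the Mangasarian–Fromovitz qualification holds at all but finitely many points of the ray $u=(t,\dots,t)$, $t>0$. This ray cannot secure independent gradients, as the case $g_1=g_2$ shows.

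We ask how many parameters the full second-order conclusion requires when only differentiability is assumed. Call a map $w:[0,1]^d\to R^{n+m}$ *universal* for a class of data if, for every choice of $f,g_1,\dots,g_m$ in the class, $(Q(w(t)))$ is troublesome only for $t$ in a null subset of $[0,1]^d$. The order of the quantifiers is essential. Once the data are given, [14] and Fubini's theorem provide many good lines. A universal family has to be chosen before the data.

Our main result (theorem 2) provides universal $C^1$ families with *two* parameters for all data whose second derivatives have a prescribed modulus of continuity. It provides universal $C^1$ families with *one* parameter if, as in [14], the constraints are also of class $C^n$. The result of [14] follows by averaging over translates. In §5 we show that, for $n\ge3$, no Lipschitz curve is universal for $C^{n-1}$ data. We also show that two features of theorem 2 cannot be avoided: with fewer than $n$ parameters, no $C^1$ family is universal for all $C^2$ data, and no $C^\infty$ family is universal even for $C^\infty$ data.

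**2. Admissible curves.** Put $N=n+m$. A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. It is nondecreasing, and $\omega(Cr)\le C\omega(r)$ for $C\ge1$. A map on an open set is of class $C^{k,\omega}$ if it is $C^k$ and, on each compact subset, its $k$th derivatives have a multiple of $\omega$ as a modulus of continuity. For $k\ge1$ this class contains $C^{k+1}$ and is preserved by products, compositions and the inverse function theorem. The choice $\omega(r)=r+r^\alpha$, $0<\alpha\le1$, gives the local Hölder class $C^{k,\alpha}$.

Fix a modulus $\omega$. Choose integers $2\le\lambda_1<\lambda_2<\cdots$, each dividing the next, such that with $h_j=1/\lambda_{j+1}$,

$$\lambda_j^q\,\omega(h_j^\epsilon)\to0\quad\text{for all } q>0,\ \epsilon>0. \tag{2.1}$$

It suffices to require recursively that $\lambda_j^j\omega(h_j^{1/j})\le1/j$. The sequence $\lambda_j=2^{j!}$ works for all Hölder moduli at once. By (2.1), $\lambda_{j+1}\ge\lambda_j^2$ for large $j$. Hence $\sum\lambda_j^{-\epsilon}<\infty$ for every $\epsilon>0$, and $4^j/\lambda_{j-1}\to0$.

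Let $e_1,e_2,\dots$ be the standard basis of $R^N$ repeated cyclically. Define

$$\Lambda(t)=\sum_{j\ge1}\frac{\sin(2\pi\lambda_jt)}{2^j\lambda_j}\,e_j,$$

and let $\Lambda_j$ be the $j$th partial sum. Then $\Lambda$ is $C^1$, $|\Lambda'|\le2\pi$, and $|\Lambda_j''|\le4\pi^2\lambda_j$.

A $C^1$ curve $\gamma=(V,U):[0,1]\to R^n\times R^m$ will be called *admissible* if

(A1) for infinitely many $J$ there is a $C^2$ curve $c_J$ with $\max|c_J''|\le\lambda_J$ and $\max|\gamma-c_J-\Lambda|<h_{J+N}^2$;

(A2) $U_i'(t)\ne0$ for all $i$ and almost all $t$.

An explicit example, which has $U_i'>0$ everywhere, is

$$\gamma(t)=7t\,(1,\dots,1)+\Lambda(t). \tag{2.2}$$

In fact, *the admissible curves form a dense $G_\delta$ subset of $C^1([0,1],R^N)$.* For each $J$ the condition in (A1) is open, and (A1) holds for $c+\Lambda$ whenever $c$ is $C^2$. For each $i$ and $k$, the condition that $\{U_i'=0\}$ have measure less than $1/k$ is open, and it holds when $U_i$ is a nonconstant polynomial. Baire's theorem gives the assertion.

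Curves that meet all smoother curves in null sets go back at least to Kohn [9], and sets that are null on Baire-typical $C^1$ curves are studied in [10]. Here a single curve must deal with the troublesome sets of all problems at once. The next lemma records what is needed from (A1).

LEMMA 1. *Let $\gamma$ be admissible. There are an infinite set $\mathcal J$ of indices and $C^2$ curves $\gamma_j$, $j\in\mathcal J$, with the following properties.*

(a) *If $t,t+\delta\in[0,1]$ and $\delta$ is an integer multiple of $h_j$, then*
$$|\gamma(t+\delta)-\gamma(t)-\delta\gamma_j'(t)|\le25\lambda_j\delta^2.$$

(b) *For almost every $t$, the only $\nu\in R^N$ with $\nu\cdot\gamma_j'(t)=O(1/\lambda_j)$ as $j\to\infty$ in $\mathcal J$ is $\nu=0$.*

PROOF. Choose infinitely many $J$ as in (A1) for which the blocks $\{J,\dots,J+N\}$ are disjoint, and let $\mathcal J$ be the union of these blocks. For $j$ in the block of $J$, put $\gamma_j=c_J+\Lambda_j$.

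The function $\Lambda-\Lambda_j$ has period $h_j$. Hence the increments of $\gamma$ and $\gamma_j$ from $t$ to $t+\delta$ differ by at most $2h_{J+N}^2$, which is at most $2\delta^2$ if $\delta\ne0$. Since $|\gamma_j''|\le(1+4\pi^2)\lambda_j$, Taylor's formula gives (a).

By the Borel–Cantelli lemma, almost every $t$ satisfies $|\cos(2\pi\lambda_jt)|\ge2^{-j}$ for all large $j$. For $J<j\le J+N$,
$$\gamma_j'(t)-\gamma_{j-1}'(t)=2\pi\,2^{-j}\cos(2\pi\lambda_jt)\,e_j.$$
A vector $\nu$ as in (b) therefore has $\nu\cdot e_j=O(4^j/\lambda_{j-1})\to0$ along these indices. In each block they run through the whole basis, so $\nu=0$. ∎

Throughout §§3 and 4, $\gamma=(V,U)$ is an admissible curve, and $j$ ranges over $\mathcal J$.

**3. First-order conditions.** For $x$ feasible in $(Q(v,u))$, let $I(u,x)=\{i:g_i(x)=u_i\}$. The constraint qualification we use is

$$\text{the vectors }\nabla g_i(x),\ i\in I(u,x),\text{ are linearly independent.} \tag{CQ}$$

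At a local minimizer where (CQ) holds there is a unique $y\in R^m_+$ such that

$$\nabla f(x)+\sum_iy_i\nabla g_i(x)=v,\qquad y_i=0\ \text{ for } i\notin I(u,x); \tag{KT}$$

see Hestenes [7].

THEOREM 1. *Let $g_1,\dots,g_m$ be of class $C^r$, where $r=\max(n,2)$, and let $\gamma$ be admissible. Then for almost every $t\in[0,1]$, condition* (CQ) *holds at all feasible points of $(Q(\gamma(t)))$.*

The proof uses A. P. Morse's theorem [12] that the critical values of a $C^n$ function from $R^n$ to $R$ form a null set. It also uses two lemmas, for the first of which a definition is needed.

A bounded set $E\subset R^N$ is *thin* if there are an integer $l\ge0$, a constant $C$, and for each $w\in E$ a unit vector $\nu(w)\in R^N$ and a point $b(w)\in R^l$ with $|b(w)|\le C$, such that for all $w,w'\in E$,

$$|\nu(w)\cdot(w'-w)|\le C\Big(|w'-w|\,\omega\big(|w'-w|^{1/2}\big)+|b(w')-b(w)|^{l+1}\Big). \tag{3.1}$$

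When $l=0$ the last term is absent. Note that $\delta^2\le\delta\,\omega(\delta)=O(\delta\,\omega(\delta^{1/2}))$ for bounded $\delta\ge0$.

LEMMA 2. *If $E$ is thin, then $\gamma(t)\notin E$ for almost every $t$.*

PROOF. Let $\Gamma$ be the closure of $\{(w,\nu(w),b(w)):w\in E\}$. It is compact, and (3.1) persists for pairs of its elements. Let
$$K_j=\{(t,\nu,b):(\gamma(t),\nu,b)\in\Gamma,\ |\nu\cdot\gamma_j'(t)|\ge1/\lambda_j\},$$
which is also compact. Write $h=h_j$ and $\sigma=1/(4l+2)$. Cover the range of $(t,b)$ by closed cells, each the product of an interval of length $h^\sigma$ and a cube of side $h^{4\sigma}$. This takes $O(h^{-\sigma-4l\sigma})=O(h^{\sigma-1})$ cells.

Suppose two elements of $K_j$ have $(t,b)$ and $(t',b')$ in the same cell, and that $\delta=t'-t$ is a nonzero multiple of $h$. Then $h\le|\delta|\le h^\sigma$, and $|b'-b|^{l+1}=O(h^{1+2\sigma})$. Combine lemma 1(a) with (3.1) and divide by $|\delta|$. As $\gamma$ is Lipschitz, we obtain
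$$1/\lambda_j\le25\lambda_jh^\sigma+O\big(\omega(h^{\sigma/2})+h^{2\sigma}\big).$$
For large $j$ this contradicts (2.1).

Thus, for large $j$, the values of $t$ that $K_j$ contributes in any one cell form a compact set with no two points congruent modulo $h$. Such a set has measure at most $h$. The projection of $K_j$ on the $t$-axis therefore has measure $O(h_j^\sigma)$, and these measures are summable. For almost every $t$ with $\gamma(t)\in E$, it follows that $|\nu(\gamma(t))\cdot\gamma_j'(t)|<1/\lambda_j$ for all large $j$. By lemma 1(b), such $t$ form a null set. ∎

The next lemma is a form of Morse's decomposition [12] with a parameter. A statement of this kind is due to Moreira [11]; we prove the version we need.

LEMMA 3. *Let $\chi$ be a vector-valued $C^q$ map, $q\ge1$, on an open set $O\subset R^k\times R^l$. Its zero set is a countable union of sets $A$, each admitting a compact set $K\subset O$ and a constant $C$ with the following property. For any $x=(a,b)$ and $x'=(a',b')$ in $A$, there is a path in $K\cap(\{a'\}\times R^l)$ which starts at $x'$, ends within $C|a'-a|$ of $x$, has length at most $C|x'-x|$, and along which $|\chi|\le C|x'-x|^q$.*

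PROOF. We use induction on $q+l$. If $l=0$ or $q=1$, let the sets $A$ be the zeros in countably many closed boxes covering $O$. Use the segment from $(a',b')$ to $(a',b)$, which is a single point if $l=0$.

Suppose $q\ge2$ and $l\ge1$. For the zeros at which $\partial_b\chi=0$, apply the induction hypothesis to the $C^{q-1}$ map $\partial_b\chi$. Integrating along the resulting path from $x'$, where $\chi$ vanishes, gives the required bound on $\chi$.

Near any other zero, the implicit function theorem applied to one component of $\chi$ places the zero set in a $C^q$ graph. On this graph one coordinate of $b$ is a function of $a$ and the remaining coordinates $\tilde b\in R^{l-1}$. Let $\Theta(a,\tilde b)$ parameterize the graph. Apply the induction hypothesis to $\chi\circ\Theta$, and map the resulting sets and paths by $\Theta$. This map preserves $a$, is Lipschitz on compact sets, and does not decrease distances, so all the estimates carry over. Countably many such neighborhoods suffice. ∎

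For $S\subset\{1,\dots,m\}$, write $g_S$ and $u_S$ for the corresponding subvectors. An *$S$-chart* is a diffeomorphism $X$ from an open subset of $R^{|S|}\times R^{n-|S|}$ onto an open subset of $R^n$ such that $g_S(X(a,b))=a$. By the inverse function theorem, the set where the $\nabla g_k$, $k\in S$, are independent is covered by the images of countably many $S$-charts as smooth as the constraints. We fix such a family for each $S$.

PROOF OF THEOREM 1. Suppose (CQ) fails at a feasible point $x$ for $u=U(t)$. A minimal dependent family of active gradients yields a set $S$ and an index $i\notin S$ such that

$$\begin{gathered}S\cup\{i\}\subset I(u,x),\qquad \nabla g_k(x),\ k\in S,\text{ are independent},\\ \nabla g_i(x)\in\operatorname{span}\{\nabla g_k(x):k\in S\}.\end{gathered} \tag{3.2}$$

If $S=\emptyset$, then $U_i(t)$ is a critical value of $g_i$. By (A2), $U_i$ is a local diffeomorphism off a null set. Morse's theorem then shows that this case occurs only for a null set of $t$.

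If $S\ne\emptyset$, put $l=n-|S|$, so that $l+1\le r$. Write $x=X(a,b)$ in an $S$-chart, and let $\phi=g_i\circ X$. Then
$$u_S=a,\qquad u_i=\phi(a,b),\qquad\nabla_b\phi(a,b)=0.$$
Apply lemma 3 to $\chi=\nabla_b\phi$ with $q=r-1$, and let $A$ be one of the resulting sets. For $(a,b),(a',b')\in A$, let $(a',b'')$ be the end of the corresponding path. Integration along the path gives
$$\phi(a',b')-\phi(a',b'')=O\big(|a'-a|^r+|b'-b|^r\big).$$
Since $|b''-b|=O(|a'-a|)$ and $\nabla_b\phi(a,b)=0$, Taylor's formula gives
$$\phi(a',b'')-\phi(a,b)=\nabla_a\phi(a,b)\cdot(a'-a)+O(|a'-a|^2).$$
Both estimates are uniform on $A$, which is bounded. Adding them, we find
$$\phi(a',b')-\phi(a,b)-\nabla_a\phi(a,b)\cdot(a'-a)=O\big(|a'-a|^2+|b'-b|^{l+1}\big).$$

Consequently, the set of $(v,u)\in\gamma([0,1])$ with $(u_S,u_i)=(a,\phi(a,b))$ for some $(a,b)\in A$ is thin. For $\nu$ one normalizes the vector with $-\nabla_a\phi(a,b)$ in the positions of $u_S$, with $1$ in the position of $u_i$, and with zeros elsewhere. There are countably many choices of $S,i,X,A$, so lemma 2 completes the proof. ∎

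**4. Second-order conditions.** Let $H(x,y)=\nabla^2f(x)+\sum_iy_i\nabla^2g_i(x)$. A feasible point $x$ satisfies the *strong second-order conditions* if (CQ) holds and (KT) holds for a vector $y\in R^m_+$ such that

$$y_i>0\quad\text{for all } i\in I(u,x), \tag{4.1}$$

$$z\cdot H(x,y)z>0\quad\text{for all } z\ne0\text{ orthogonal to the }\nabla g_i(x),\ i\in I(u,x). \tag{4.2}$$

THEOREM 2. *Let $\omega$ be a modulus, and let $\gamma=(V,U)$ be a corresponding admissible curve. Then the following hold for all $f,g_1,\dots,g_m$ of class $C^{2,\omega}$ on $R^n$.*

(a) *If $U_i'>0$ on $[0,1]$ for every $i$, then for almost every $(s,t)\in[0,1]^2$, all local minimizers of $(Q(V(s),U(t)))$ satisfy the strong second-order conditions.*

(b) *If the $g_i$ are also of class $C^n$, then for almost every $t\in[0,1]$, all local minimizers of $(Q(V(t),U(t)))$ satisfy the strong second-order conditions.*

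In particular, the curve (2.2) with $\lambda_j=2^{j!}$ works in both parts for every Hölder modulus.

Before turning to the proof, we settle a point of measurability. The set of $(v,u,x)$ for which $x$ is a local minimizer of $(Q(v,u))$ is Borel. Indeed, for each $k$, the triples that admit a strictly better feasible point within distance $1/k$ of $x$ form a $\sigma$-compact set. Each exceptional set to which Fubini's theorem is applied below is therefore a projection of a Borel set, and so is Lebesgue measurable.

Theorem 2 contains the main result of [14]. Any given $C^2$ data are of class $C^{2,\omega}$ for some modulus. One may take $\omega(r)=r+\sum c_k\omega_k(r)$, where $\omega_k$ is a bounded concave modulus of continuity for the second derivatives on the ball of radius $k$, and the $c_k>0$ are sufficiently small. Adding a linear function to $f$ and constants to the $g_i$ preserves this class. Hence (a) holds on *every* translate of the surface $(V(s),U(t))$ given by (2.2). Integration over the translates shows that the troublesome set is null in $R^N$.

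COROLLARY. *Let $k\ge3$ be an integer. The least $d\ge1$ for which some Lipschitz map $[0,1]^d\to R^{n+m}$ is universal for $C^k$ data is $d=1$ if $k\ge n$, and $d=2$ if $k<n$.*

This follows from theorem 2 with $\omega(r)=r$, together with theorem 3 below.

Two more lemmas prepare the proof of theorem 2. The first will control the Hessian condition through second differences of optimal value functions. For Lebesgue measure on the whole parameter space, the corresponding idea is to apply Alexandrov's theorem to the value function; cf. [2].

A real function $p$ on an open convex set $O\subset R^N$ is *semiconcave* if $p-c|\cdot|^2$ is concave for some $c$. Call $w\in O$ a *ridge point* of $p$ if there are vectors $\xi$ and $\nu\ne0$, and constants $C,\epsilon>0$, such that

$$p(w+\Delta)\le p(w)+\xi\cdot\Delta-\tau\,\nu\cdot\Delta+C\big(|\Delta|^2+\tau^2\omega(\tau)\big)\quad\text{whenever }|\Delta|\le\tau\le\epsilon. \tag{4.3}$$

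LEMMA 4. *If $p$ is semiconcave, then for almost every $t$ the point $\gamma(t)$ is not a ridge point of $p$.*

PROOF. Subtracting a quadratic function does not change the ridge points, so we may take $p$ concave. It suffices to treat a compact interval $T\subset(0,1)$ with $\gamma(T)\subset O$. Then $p$ is Lipschitz near $\gamma(T)$, and $P=p\circ\gamma$ is Lipschitz near $T$. For large $j$, write $h=h_j$ and
$$D_j(t)=2P(t)-P(t+h)-P(t-h),\qquad t\in T.$$

By lemma 1(a), the midpoint of $\gamma(t+h)$ and $\gamma(t-h)$ is within $25\lambda_jh^2$ of $\gamma(t)$. Concavity gives $D_j\ge-C_1\lambda_jh^2$, with $C_1$ independent of $j$. In $\int_TD_j$, everything cancels except differences of integrals of $P$ over adjacent intervals of length $h$ at the two ends of $T$. Thus $\int_TD_j=O(h^2)$. Markov's inequality applied to $D_j+C_1\lambda_jh^2$ shows that $\{D_j>\lambda_j^2h^2\}$ has measure $O(1/\lambda_j)$. Hence almost every $t\in T$ satisfies

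$$D_j(t)\le\lambda_j^2h_j^2\quad\text{for all large } j. \tag{4.4}$$

Suppose that (4.4) holds and that $\gamma(t)$ is a ridge point. Choose $\theta=\pm1$ with $\theta\,\nu\cdot\gamma_j'(t)\ge0$. For large $j$ we may apply (4.3) to each of the pairs
$$\Delta_1=\gamma(t+\theta h)-\gamma(t),\quad\tau_1=\lambda_j^3h,\qquad\text{and}\qquad\Delta_2=\gamma(t-\theta h)-\gamma(t),\quad\tau_2=|\Delta_2|.$$
Both increments are $O(h)$. By lemma 1(a),
$$\Delta_1+\Delta_2=O(\lambda_jh^2),\qquad\nu\cdot\Delta_1=h\,|\nu\cdot\gamma_j'(t)|+O(\lambda_jh^2).$$
Add the two instances of (4.3) and divide by $h^2$. Using (4.4) and (2.1), we get
$$\lambda_j^3\,|\nu\cdot\gamma_j'(t)|\le h^{-2}D_j(t)+O\big(\lambda_j+\lambda_j^4h+\lambda_j^9\omega(h)\big)=O(\lambda_j^2).$$
Since $\nu\ne0$, lemma 1(b) confines $t$ to a null set. ∎

LEMMA 5. *Let the data be $C^{2,\omega}$. Let $E$ be the set of $(v,u)$ for which some feasible $x$ and some $y\in R^m_+$ satisfy* (CQ), (KT) *and* (4.2), *but not* (4.1). *Then $\gamma(t)\notin E$ for almost every $t$, and $(V(s),U(t))\notin E$ for almost every $(s,t)$.*

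PROOF. Take such $x$ and $y$, and let $S=I(u,x)$. The $C^{1,\omega}$ map
$$\Phi_S(x,y_S)=\Big(\nabla f(x)+\sum_{k\in S}y_k\nabla g_k(x),\ g_S(x)\Big)$$
sends $(x,y_S)$ to $(v,u_S)$. Let $G$ be the matrix whose columns are the active gradients. A vector $(z,\eta)$ in the kernel of the Jacobian satisfies $Hz+G\eta=0$ and $G^Tz=0$. Then $z\cdot Hz=0$, so $z=0$ by (4.2), and $\eta=0$ by (CQ). The Jacobian is thus nonsingular.

The set where the Jacobian is nonsingular is covered by countably many open sets on which $\Phi_S$ has a $C^{1,\omega}$ inverse. Every component of such an inverse has nowhere vanishing gradient. Failure of (4.1) means that some component $y_i$ vanishes. So $E$ is covered by the zero sets of countably many $C^{1,\omega}$ functions $\chi$, defined on open subsets of $R^N$ and having $\nabla\chi\ne0$.

By Taylor's formula, the zeros of such a $\chi$ in a closed ball within its domain form a thin set, with $l=0$ and $\nu=\nabla\chi/|\nabla\chi|$. Lemma 2 gives the first assertion.

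For the second, fix $t$ and apply the same argument to the function $(v,u)\mapsto\chi(v,U(t))$, on the open set where it is defined and has nonzero gradient. For almost every $s$, the point $(V(s),U(t))$ is then not a zero of $\chi$ with $\nabla_v\chi\ne0$. Fixing $s$ instead disposes of the zeros with $\nabla_u\chi\ne0$. Fubini's theorem finishes the proof. ∎

Below, a *rational ball* is a ball with rational center and radius.

PROOF OF THEOREM 2(a). Put $\beta_u(x)=\max\{0,g_1(x)-u_1,\dots,g_m(x)-u_m\}$.

*Step 1: an exact penalty.* We show that for almost every $(s,t)$, with $v=V(s)$ and $u=U(t)$, each local minimizer $x$ of $(Q(v,u))$ is an unconstrained local minimizer of

$$F(x')=f(x')-v\cdot x'+M\beta_u(x') \tag{4.5}$$

for some positive integer $M$. This is Clarke's argument [4] for the generic calmness of a problem.

Fix $s$. For each closed rational ball $B\subset R^n$, the function
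$$\pi_B(t)=\inf\{f(x')-v\cdot x':x'\in B,\ g(x')\le U(t)\}\in(-\infty,+\infty]$$
is nonincreasing. Hence, for almost every $t\in(0,1)$, each $\pi_B$ that is finite at $t$ has a finite right derivative there. Take such a $t$ and a local minimizer $x$. Choose $B$ with $x$ in its interior and $\pi_B(t)=f(x)-v\cdot x$.

Let $\kappa>0$ be a lower bound for all the $U_i'$. For $x'$ near $x$, the number $\beta_u(x')$ is small and $g(x')\le U(t+\beta_u(x')/\kappa)$. For a suitable $M$ we therefore have
$$f(x')-v\cdot x'\ge\pi_B\big(t+\beta_u(x')/\kappa\big)\ge\pi_B(t)-M\beta_u(x').$$
Fubini's theorem gives the claim.

*Step 2: quadratic growth.* We show that for almost every $(s,t)$, each local minimizer $x$ satisfies, for some positive integer $M$,

$$f(x')-v\cdot x'+M\beta_u(x')\ge f(x)-v\cdot x+\frac{|x'-x|^2}{M}\quad\text{for }|x'-x|\le\frac1M. \tag{4.6}$$

This time fix $t$, and with it $u=U(t)$. For each positive integer $M$ and closed rational ball $B$, define
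$$p(v',u')=\min_{x'\in B}\{f(x')-v'\cdot x'+M\beta_u(x')\}.$$
This is a concave function on $R^N$ that does not depend on $u'$. By lemma 4, for almost every $s$ the point $\gamma(s)$ is a ridge point of none of these functions. Take such an $s$, put $v=V(s)$, and let $x$ be a feasible point that locally minimizes a function $F$ of the form (4.5).

Write $F=\max_{0\le i\le m}\phi_i$, where $\phi_0(x')=f(x')-v\cdot x'$ and $\phi_i=\phi_0+M(g_i-u_i)$. Suppose $F$ does not grow quadratically at $x$. We construct a parabolic arc, as in the second-order theory of Ben-Tal and Zowe [1].

There are $\tau_k\downarrow0$ and unit vectors $z_k\to z$ with $F(x+\tau_kz_k)\le F(x)+o(\tau_k^2)$. For the indices $i$ with $\phi_i(x)=F(x)$, put $q_i=\frac12z\cdot\nabla^2\phi_i(x)z$. Taylor's formula gives
$$\nabla\phi_i(x)\cdot z_k/\tau_k+q_i\le o(1).$$
It follows that $\nabla\phi_i(x)\cdot z\le0$. It also follows that $(-q_i)_i$ lies in the closure of the cone
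$$\{(\nabla\phi_i(x)\cdot\zeta+r_i)_i:\zeta\in R^n,\ r_i\ge0\}.$$
This cone is finitely generated, hence closed. So there is a $\zeta$ with $\nabla\phi_i(x)\cdot\zeta+q_i\le0$ for all these $i$. The other indices play no role near $x$, and therefore
$$F(x+\tau z+\tau^2\zeta)\le F(x)+O(\tau^2\omega(\tau))\quad\text{as }\tau\downarrow0.$$

Choose $B$ with $x$ in its interior such that $x$ minimizes $F$ over $B$. Use $x+\tau z+\tau^2\zeta$ as a trial point in the definition of $p$. For $\Delta=(\Delta_v,\Delta_u)$ with $|\Delta|\le\tau$ and $\tau$ small, we obtain
$$p(\gamma(s)+\Delta)\le p(\gamma(s))-x\cdot\Delta_v-\tau z\cdot\Delta_v+O(\tau^2\omega(\tau)).$$
Thus $\gamma(s)$ is a ridge point with $\nu=(z,0)$, a contradiction.

So $F$ grows quadratically at $x$, and (4.6) holds after $M$ is increased. Step 1 and Fubini's theorem give the claim.

*Step 3: the constraint qualification.* Fix $s$, and put $v=V(s)$. We show that for almost every $t$, condition (CQ) holds at every feasible $x$ that satisfies (4.6) with $u=U(t)$ for some $M$.

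Fix $M$, a set $S$ (possibly empty), and an index $i\notin S$. Fix also a closed rational ball $B$ of diameter at most $1/M$ on which the $\nabla g_k$, $k\in S$, are independent. Let $E$ be the set of points of $\gamma([0,1])$ whose second component $u$ admits a feasible $x\in B$ satisfying both (3.2) and (4.6), the latter with our fixed $v$. There are countably many such sets. By lemma 2 it suffices to show that each is thin.

Take two such pairs $(u,x)$ and $(u',x')$, and let $z=x'-x$. Both $\beta_u(x')$ and $\beta_{u'}(x)$ are at most $|u'-u|$. Adding the two instances of (4.6) gives

$$|z|\le M|u'-u|^{1/2}. \tag{4.7}$$

Let $G$ and $G'$ have columns $\nabla g_k(x)$ and $\nabla g_k(x')$, respectively, for $k\in S\cup\{i\}$. By (3.2) there are unique vectors $\eta,\eta'$ with $G\eta=0$, $G'\eta'=0$ and $\eta_i=\eta_i'=1$. Explicitly,
$$\eta_S=-(G_S^TG_S)^{-1}G_S^T\nabla g_i(x),$$
and the right side is a $C^1$ function of $x$ on $B$. Hence $\eta$ is bounded and $\eta'-\eta=O(|z|)$.

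Let $\Delta$ have components $u_k'-u_k=g_k(x')-g_k(x)$, $k\in S\cup\{i\}$. The trapezoidal rule and Taylor's formula give
$$\Delta=\tfrac12(G+G')^Tz+O\big(|z|^2\omega(|z|)\big),\qquad G'^Tz=\Delta+O(|z|^2).$$
Since $G\eta=G'\eta'=0$, it follows that
$$\eta\cdot\Delta=\tfrac12(\eta-\eta')\cdot G'^Tz+O\big(|z|^2\omega(|z|)\big)=O\big(|z||\Delta|+|z|^2\omega(|z|)\big).$$
By (4.7), this is $O\big(|u'-u|\,\omega(|u'-u|^{1/2})\big)$, uniformly over the pairs. Now $|\eta|\ge1$. Extending $\eta$ by zeros to a vector in $R^N$ and normalizing it, we obtain (3.1) with $l=0$. So $E$ is thin.

*Step 4: conclusion.* By steps 2 and 3 and Fubini's theorem, for almost every $(s,t)$ each local minimizer $x$ satisfies both (4.6) and (CQ). Let $y$ be its multiplier, and put

$$L(x')=f(x')-v\cdot x'+\sum_iy_i\big(g_i(x')-u_i\big). \tag{4.8}$$

Let $z\ne0$ be orthogonal to the active gradients. By (CQ), there is a feasible $C^2$ arc through $x$ with velocity $z$ on which the active constraints remain equalities. On this arc $L$ agrees with the objective, and $\beta_u=0$. Since $\nabla L(x)=0$, inequality (4.6) gives $z\cdot H(x,y)z\ge2|z|^2/M$. This proves (4.2). Lemma 5 gives (4.1) outside one further null set. ∎

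PROOF OF THEOREM 2(b). In view of theorem 1 and lemma 5, it is enough to prove the following: for almost every $t$, every local minimizer of $(Q(\gamma(t)))$ that satisfies (CQ) also satisfies (4.2).

Suppose $x$ is a local minimizer for $w=(v,u)$ at which (CQ) holds and (4.2) fails. Let $S=I(u,x)$, and write $x=X(u_S,b)$ in one of the $S$-charts. For $w'=(v',u')$, define the $C^{2,\omega}$ function
$$\Psi(w',b')=f(X(u_S',b'))-v'\cdot X(u_S',b').$$
The inactive constraints remain satisfied near $x$, so $b$ is a local minimizer of $\Psi(w,\cdot)$.

With $L$ as in (4.8), we have $\Psi(w,\cdot)=L(X(u_S,\cdot))$ and $\nabla L(x)=0$. Hence, at $(w,b)$,
$$\Psi_b=0,\qquad\Psi_{bb}=X_b^TH(x,y)X_b,$$
and this matrix is positive semidefinite. The matrix $X_b$ is injective, and its range is the orthogonal complement of the active gradients. Since (4.2) fails, there is a $\zeta\ne0$ with $\Psi_{bb}\zeta=0$.

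Choose an open rational ball $O$ containing $w$ and a closed rational ball $D$ with $b$ in its interior. Take them so that $\overline O\times D$ lies in the domain of $\Psi$ and $b$ minimizes $\Psi(w,\cdot)$ over $D$. The second derivatives of $\Psi$ are bounded on $\overline O\times D$, so
$$p(w')=\min_{b'\in D}\Psi(w',b')$$
is semiconcave on $O$. For $|\Delta|\le\tau$ and $\tau$ small, Taylor's formula gives
$$p(w+\Delta)\le\Psi(w+\Delta,b+\tau\zeta)=p(w)+\Psi_w\cdot\Delta+\tau\,\Delta\cdot\Psi_{wb}\zeta+O\big(|\Delta|^2+\tau^2\omega(\tau)\big).$$
The $v$-component of $\nu=-\Psi_{wb}\zeta$ is $X_b\zeta\ne0$. Therefore $w$ is a ridge point of $p$. Only countably many functions $p$ arise in this way, and lemma 4 completes the proof. ∎

**4. Classes that are too small.** We now show that the hypothesis $C^n$ in theorem 2(b) cannot be lowered on the Hölder scale, whatever Lipschitz curve is used. For less smooth data the second parameter is really needed.

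THEOREM 3. *Let $n\ge3$, and let $\gamma=(V,U):[0,1]\to R^n\times R^m$ be any Lipschitz curve. There are functions $f,g_1,\dots,g_m$, of class $C^{n-1,\alpha}$ for every $\alpha\in(0,1)$, such that for all $t$ in a set of positive measure, $(Q(\gamma(t)))$ has a local minimizer at which* (CQ) *fails.*

The first constraint will have an interval of critical values, a phenomenon discovered by Whitney [15]. The additional task is to build an objective for which the critical points are local minimizers.

PROOF OF THEOREM 3. Let $g_2,\dots,g_m$ be constants so small that these constraints always hold strictly. If $U_1$ is constant, take $g_1\equiv U_1$ and $f(x)=\frac12|x|^2$.

Otherwise $U_1'\ne0$ on a set of positive measure. For some $k$, the closed set
$$\{t:|U_1(t')-U_1(t)|\ge|t'-t|/k\ \text{ whenever } t'\in[0,1],\ |t'-t|<1/k\}$$
then has positive measure. Intersecting it with a short interval, we obtain a set $T$ of positive measure on which $U_1$ has a Lipschitz inverse. Hence $V(t)=W(U_1(t))$ on $T$ for some Lipschitz map $W:R\to R^n$.

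After an increasing affine rescaling of the first constraint, we may assume $0\le U_1\le1$. Put
$$\ell_c(x)=W(c)\cdot x-Mc,$$
with $M$ so large that $\ell_c(x)$ is nonincreasing in $c$ for each $x\in[0,1]^n$.

We define closed cubes $K$ and intervals $[a_K,b_K]$ by generations. Generation $0$ consists of $[0,1]^n$, with the interval $[0,1]$. To form generation $j$, divide each cube of generation $j-1$ into $2^n$ equal subcubes, and inside each take the concentric cube of side $2^{-j}/(j+1)$. Divide the parent's interval into $2^n$ equal parts, and assign one part to each child. Write $K^*$ for the parent of $K$.

For $K$ of generation $j\ge1$, choose a smooth function $\chi_K$ with values in $[0,1]$, equal to $1$ near $K$ and supported in the interior of the subcube surrounding $K$. It can be chosen with derivatives of order $q$ bounded by $C_q(j^22^j)^q$. Summing over all generations $j\ge1$, set
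$$g_1=1+\sum_K(b_K-b_{K^*})\chi_K,\qquad f=\ell_0+\sum_K(\ell_{a_K}-\ell_{a_{K^*}})\chi_K.$$

The terms of generation $j$ have disjoint supports, and their derivatives of order $q$ are $O(2^{-nj}(j^22^j)^q)$. By interpolation between $q=n-1$ and $q=n$, their sum has $C^{n-1,\alpha}$ norm $O(j^{2n}2^{-(1-\alpha)j})$. Thus $f$ and $g_1$ have the asserted smoothness.

Each $c\in[0,1]$ lies in the intervals of some infinite nested sequence of cubes. At the common point $x$ of any such sequence, which is interior to $[0,1]^n$, the series telescope and give

$$g_1(x)=c,\qquad\nabla g_1(x)=0,\qquad f(x)=\ell_c(x). \tag{5.1}$$

We claim that

$$f(x')\ge\ell_{g_1(x')}(x')\quad\text{for all } x'\in[0,1]^n. \tag{5.2}$$

If $\chi_K(x')>0$ for infinitely many $K$, then $x'$ lies in a nested sequence of cubes, and (5.1) applies. If this holds for no $K$, then $g_1(x')=1$ and $f(x')=\ell_0(x')\ge\ell_1(x')$. In the remaining case, let $K$ be the cube of highest generation with $\chi_K(x')>0$. Then $g_1(x')$ is a convex combination of $b_K$ and $b_{K^*}$, and $f(x')$ is a convex combination of $\ell_{a_K}(x')$ and $\ell_{a_{K^*}}(x')$. Since $a_{K^*}\le a_K\le b_K\le b_{K^*}$, the claim follows.

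Now take $t\in T$, put $c=U_1(t)$, and let $x$ be as in (5.1). By (5.2), every feasible $x'\in[0,1]^n$ satisfies $f(x')\ge\ell_c(x')$, that is,
$$f(x')-V(t)\cdot x'\ge-Mc=f(x)-V(t)\cdot x.$$
So $x$ is a local minimizer at which an active constraint has zero gradient. ∎

The last theorem explains why, in theorem 2, the modulus is fixed in advance and the family is not smooth.

THEOREM 4. *Let $1\le d<n$, and let $(V,U):[0,1]^d\to R^n\times R^m$ be of class $C^1$. There are a $C^2$ function $f$ and constant functions $g_i$ such that $(Q(V(t),U(t)))$ is troublesome for all $t$ in a nonempty open set. If $V$ is of class $C^\infty$, then $f$ can be taken of class $C^\infty$.*

PROOF. Choose the constants $g_i$ so that the constraints always hold strictly. Apply the constant rank theorem near an interior point where $dV$ has maximal rank. After a permutation of coordinates, $V$ maps some nonempty open set into a hypersurface
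$$\Sigma=\{\rho=0\},\qquad\rho(v)=v_n-\psi(v_1,\dots,v_{n-1}),$$
where $\psi$ has compact support and is as smooth as $V$. It suffices to find $f$ such that, for each $v\in\Sigma$, the function $f(x)-v\cdot x$ has a local minimizer with singular Hessian.

If $\psi$ is $C^\infty$, take a $C^\infty$ function $f$ equal to $\frac12|x|^2-\frac12\operatorname{dist}(x,\Sigma)^2$ near $\Sigma$. For $v\in\Sigma$ and $x$ near $v$,
$$f(x)-v\cdot x+\tfrac12|v|^2=\tfrac12\big(|x-v|^2-\operatorname{dist}(x,\Sigma)^2\big)\ge0,$$
with equality along a normal segment through $v$. So $x=v$ is the required minimizer.

If $\psi$ is only $C^1$, put $\mu=\nabla\rho$. This field is bounded and uniformly continuous, and $|\mu|\ge1$. Let $\rho_\epsilon$ be the mollification of $\rho$ at scale $\epsilon$ by an even kernel. Uniformly on $R^n$,
$$\rho_\epsilon-\rho=o(\epsilon),\qquad\nabla\rho_\epsilon-\mu=o(1),\qquad\nabla^2\rho_\epsilon=o(1/\epsilon).$$
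Take a smooth function $\chi$ supported in $(-1,1)$ with $\chi''=1$ on $[-\frac12,\frac12]$, and let $\phi_\epsilon=\epsilon^2\chi(\rho_\epsilon/\epsilon)$. Then $\phi_\epsilon$ and $\nabla\phi_\epsilon$ are $O(\epsilon)$, and
$$\nabla^2\phi_\epsilon=\chi''(\rho/\epsilon)\,\mu\mu^T+R_\epsilon,$$
where $R_\epsilon$ is continuous and tends uniformly to $0$.

Choose $\epsilon_j>0$ with $\epsilon_{j+1}\le\epsilon_j/2$ and $\|R_{\epsilon_j}\|\le2^{-j}$. With $c=1+\max|\chi''|$ and $C$ large, set
$$\Phi_k(v)=C|v|^2+\sum_{j\le k}\phi_{\epsilon_j}(v),\qquad\theta_k=c+\sum_{j\le k}\chi''(\rho/\epsilon_j).$$
Then $\nabla^2\Phi_k=P_k+\theta_k\mu\mu^T$. The matrices $P_k$ are continuous, uniformly bounded and uniformly convergent, and their eigenvalues are at least $1$.

At each point, at most one term of the sum defining $\theta_k$ differs from both $0$ and $1$. Hence $\theta_k\ge1$. For $k'\ge k$ we have $\theta_{k'}=\theta_k$ where $|\rho|\ge\epsilon_k/2$, and both are at least $k$ elsewhere. So $1/\theta_k$ converges uniformly to a continuous function vanishing on $\Sigma$. It follows that
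$$A_k=(\nabla^2\Phi_k)^{-1}=P_k^{-1}-\frac{P_k^{-1}\mu\mu^TP_k^{-1}}{1/\theta_k+\mu\cdot P_k^{-1}\mu}$$
converges uniformly to a continuous matrix function $A$ with $A\mu=0$ on $\Sigma$.

Let $f_k$ be the convex conjugate of $\Phi_k$. Its gradient is $(\nabla\Phi_k)^{-1}$, which is $1$-Lipschitz, and its Hessian is $A_k\circ\nabla f_k$. Since $\Phi_k$ and $\nabla\Phi_k$ converge uniformly, so do $f_k$ and $\nabla f_k$, and the Hessians of the $f_k$ converge locally uniformly. The limit $f$ is therefore convex and $C^2$, with $\nabla^2f=A\circ\nabla f$.

For $v\in\Sigma$, the point $x=\lim\nabla\Phi_k(v)$ satisfies $\nabla f(x)=v$. It minimizes $f(x)-v\cdot x$, and the Hessian $\nabla^2f(x)=A(v)$ is singular. ∎

(This final section is the one referred to as §5 in the introduction.)
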